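# How far matrix-free preconditioners can reduce the condition number: eigenvalues versus singular values

Claude

*Autonomous unpublished manuscript*

**Abstract** Fasano and Roma build preconditioners $M$ for a positive definite matrix $A$ from $h$ matrix-vector products, and analyze them through the singular values of $MA$. We ask what any construction using $h$ products can guarantee, in exact arithmetic and with probability $2/3$, for all matrices of order $n$ with spectrum in $[1,\kappa]$, $\kappa\ge2$. Let $\theta=1-h/n$, and let $n$ exceed a fixed multiple of $\kappa$. We prove that the best guaranteed ratio of the extreme eigenvalues of $MA$ is of order $1+\kappa\theta^2$. For the extreme singular values it is of order $\kappa\theta^{3/2}$, provided that $\theta\ge\kappa^{-1/2}$. Both laws are attained, up to absolute constants, by explicit preconditioners. Thus, when $\theta$ is of order $\kappa^{-1/2}$, the first ratio can be made bounded while the second remains of order $\kappa^{1/4}$. We also show that the trivial guarantee $\kappa$ is exactly optimal for $h<\lfloor n/2\rfloor$, and that this threshold is asymptotically sharp. For preconditioners computed from a single Krylov sequence, including those of Fasano and Roma, it remains optimal up to $h=n-3$.

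**Keywords** Preconditioners · Positive definite linear systems · Matrix-vector complexity · Singular values · Block Krylov methods

## 1 Introduction

We consider preconditioners for the linear system
$$Ax=b,\qquad A\in\mathbb R^{n\times n},$$
where $A$ is symmetric positive definite and can be accessed only by multiplying it with vectors. This is the usual situation in Hessian-free optimization. Every product spent on the preconditioner has a cost, so it is natural to ask how much conditioning $h$ products can buy.

Several constructions are available, such as quasi-Newton updates [15], limited memory preconditioners [11] and Nyström approximations [10]. Fasano and Roma [7,9] assemble an approximate inverse $M$ from $h$ steps of a Krylov solver; see [1,8] for further analysis. Their result for general parameter values [9, Theorem 4.3] is that at least $h-3$ *singular values* of $MA$ coincide. Weyl's inequalities are then invoked to argue that the *eigenvalues*, which govern the Conjugate Gradient (CG) method, tend to behave similarly.

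This leaves two questions. How well could the whole spectrum be controlled by the best possible use of $h$ products? And is anything lost by working with singular values? We answer both in the worst case over $I\preceq A\preceq\kappa I$, allowing adaptive and randomized products. For $\kappa\ge2$, $n\ge C_0\kappa$ and $\theta=1-h/n$, the optimal guarantees are
$$\frac{\lambda_{\max}(MA)}{\lambda_{\min}(MA)}\asymp 1+\kappa\theta^2,\qquad\qquad \frac{\sigma_{\max}(MA)}{\sigma_{\min}(MA)}\asymp\kappa\theta^{3/2}\quad\text{if }\theta\ge\kappa^{-1/2}.$$
No logarithmic factors are hidden. In particular, singular values are polynomially harder to control than eigenvalues, even when $M$ is designed for them.

The closest lower bounds concern other tasks. Braverman et al. [3] showed that adaptive products with a Wishart matrix leave an independent Wishart Schur complement. They deduced that nearly $n$ products are needed to estimate its smallest eigenvalue reliably. This method has been applied to the trace of the inverse [4], to rank problems [18] and to sparse approximation [2]. For solving one system, $\Omega(\sqrt\kappa\log(1/\varepsilon))$ products are necessary in large dimension [6,17]. These results do not determine the quality of a preconditioner as a function of $h$. To our knowledge, neither of the two laws above was known.

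Our lower bounds combine the Wishart lemma of [3] with an identity that holds for every adaptive strategy (Lemma 4.2(b)). Our upper bounds use the formula of [11], the randomized range finder of [12] and stochastic trace estimation [13]. Their new ingredient is a choice of products which makes the *unobserved* Schur complement close to a multiple of the identity. It then need not be computed.

Section 2 collects preliminaries, and Sect. 3 formulates the problem starting from the class in [9]. Section 4 contains the two laws and the preconditioners attaining them. Section 5 locates the first improvement over the trivial guarantee, and Sect. 6 concludes. The longer proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $tr[\cdot]$ for the trace and $rk[\cdot]$ for the rank. A Gaussian matrix has independent standard normal entries. The letters $c,C$ denote positive absolute constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

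## 2 Preliminaries

Let $(Q\mid V)$ be an orthogonal matrix, and suppose that $AQ$ is known. We say that the range of $Q$ has been *queried*. The number of products needed is its dimension. In the basis $(Q\mid V)$,
$$A=\begin{pmatrix}T&B\\ B^T&B^TT^{-1}B+S\end{pmatrix},\qquad T=Q^TAQ,\quad B=Q^TAV, \tag{2.1}$$
and only the Schur complement $S\succ0$ is unknown. A product $Sy$ can be computed by querying $Vy$. With the known matrix $W=V-QT^{-1}B$ we have
$$AW=VS,\qquad V^TW=I,\qquad S^{-1}=V^TA^{-1}V. \tag{2.2}$$
Replacing $S$ by any $S'\succ0$ gives a positive definite matrix $A'=A+V(S'-S)V^T$ with $A'Q=AQ$. In the same basis,
$$A^{-1}A'=\begin{pmatrix}I&Q^TA^{-1}V(S'-S)\\0&S^{-1}S'\end{pmatrix}. \tag{2.3}$$

For a product $X$ of two positive definite matrices, set
$$\kappa_\lambda(X)=\frac{\lambda_{\max}(X)}{\lambda_{\min}(X)},\qquad \kappa_\sigma(X)=\|X\|\,\|X^{-1}\|.$$
We write $\kappa_*$ for either one. Both are invariant under inversion, and $\kappa_\lambda\le\kappa_\sigma$. For positive definite $A_1,A_2,A_3$,
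$$\kappa_*(A_1^{-1}A_3)\le\kappa_*(A_1^{-1}A_2)\,\kappa_*(A_2^{-1}A_3). \tag{2.4}$$
For $\kappa_\sigma$ this is submultiplicativity of the norm. For $\kappa_\lambda$ it follows by multiplying generalized Rayleigh quotients.

The Wishart law $\mathcal W(p,\nu)$, $\nu\ge p$, is the law of $Z^TZ$ for a $\nu\times p$ Gaussian matrix $Z$. We use the following standard facts.

**Lemma 2.1** *Let $Z$ be a $\nu\times p$ Gaussian matrix.*

(i) *If $\nu\ge p$ and $u>0$, each of the inequalities $\sigma_{\max}(Z)\le\sqrt\nu+\sqrt p+u$ and $\sigma_{\min}(Z)\ge\sqrt\nu-\sqrt p-u$ fails with probability at most $e^{-u^2/2}$.*

(ii) *If $P\succeq0$ is fixed and $u\ge p$, then with probability at least $1-2e^{-u}$*
$$\|Z^TPZ-tr[P]\,I\|\le8\sqrt{u\|P\|\,tr[P]}+16u\|P\|.$$
*For $P=F^TF$ this implies $\|FZ\|\le\|F\|_F+4\sqrt u\,\|F\|$.*

(iii) *The law $\mathcal W(p,\nu)$ is invariant under orthogonal similarity. Its density on $\{Y\succ0\}$ is proportional to $\det[Y]^{(\nu-p-1)/2}e^{-tr[Y]/2}$. If $\begin{pmatrix}s&z^T\\z&Y_2\end{pmatrix}$ has this law, with $s$ scalar, then $s$, $z/\sqrt s$ and $Y_2-zz^T/s$ are independent, with laws $\chi^2_\nu$, $N(0,I_{p-1})$ and $\mathcal W(p-1,\nu-1)$.*

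*Proof* For (i) see [5, Theorem II.13], and for (iii) see [16, Sect. 3.2]. By [14, Lemma 1], a Gaussian vector $g$ satisfies $|g^TPg-tr[P]|\le2\|P\|_F\sqrt x+2\|P\|x$ except with probability $2e^{-x}$. Apply this with $x=4u$ to $g=Zy$, for all $y$ in a $1/4$-net of the unit sphere with at most $9^p$ points. The norm in (ii) is at most twice the maximum over the net, and $\|P\|_F^2\le\|P\|\,tr[P]$. □

## 3 Motivations for a worst-case analysis

After $h$ Lanczos steps one has an orthonormal basis $R=(u_1\cdots u_{h+1})$ of a Krylov subspace and a tridiagonal matrix $T_h$. The preconditioners of [9] are
$$M_h^\sharp(a,\delta)=I-RR^T+R\begin{pmatrix}\delta^2T_h&ae_h\\ae_h^T&1\end{pmatrix}^{-1}R^T, \tag{3.1}$$
and they are positive definite when $a^2e_h^TT_h^{-1}e_h<\delta^2$. One could try to improve them by tuning $a$ and $\delta$, by using another formula, or by querying other vectors. The following definition covers all three possibilities.

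An *$h$-product scheme* knows $n$, $h$ and $\kappa$, queries at most $h$ vectors, and returns a matrix $M\succ0$. The queries and the output are arbitrary measurable functions of the earlier answers and of a random seed. Let
$$\mathcal A(n,\kappa)=\{A\in\mathbb R^{n\times n}:\ A=A^T,\ I\preceq A\preceq\kappa I\}.$$
A scheme *guarantees $t$ for $\kappa_*$* if
$$\mathbb P\,[\kappa_*(MA)\le t]\ge2/3\qquad\text{for every }A\in\mathcal A(n,\kappa).$$
We denote by $\Phi_\lambda(h)$ and $\Phi_\sigma(h)$ the infima of the values that can be guaranteed for $\kappa_\lambda$ and $\kappa_\sigma$. Since $M=I$ is admissible,
$$1\le\Phi_\lambda(h)\le\Phi_\sigma(h)\le\kappa.$$
Allowing any nonsingular $M$ would not change $\Phi_\sigma$, because $MA$ and $(M^TM)^{1/2}A$ have the same singular values.

All our lower bounds exhibit two matrices which the scheme cannot distinguish and which have no good common preconditioner.

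**Lemma 3.1** *Suppose that a scheme guarantees $t$ for $\kappa_*$. Let $A,A'$ be random positive definite matrices, each separately independent of the seed, and each in $\mathcal A(n,\kappa)$ with probability at least $0.99$. Suppose that the scheme returns the same $M$ on both. If $\kappa_*(A^{-1}A')\ge t_0^2$ with probability at least $0.7$, then $t\ge t_0$.*

*Proof* Each of the events $\kappa_*(MA)\le t$ and $\kappa_*(MA')\le t$ has probability at least $0.66$. Both hold with probability at least $0.32$, and then $\kappa_*(A^{-1}A')\le t^2$ by (2.4). Since $0.32+0.7>1$, the claim follows. □

## 4 Optimal condition numbers after $h$ products

**Theorem 4.1** *There is an absolute constant $C_0$ such that the following holds. Let $\kappa\ge2$, $n\ge C_0\kappa$, $1\le h\le n-1$ and $\theta=1-h/n$. Then*

(a) $\ \Phi_\lambda(h)-1\asymp\kappa\theta^2+\kappa^{1/4}\theta^{1/2}$;

(b) $\ c\,\kappa\theta^{3/2}\le\Phi_\sigma(h)\le C\big(1+\kappa\theta^{3/2}+\sqrt{\kappa\theta}\big)$;

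(c) *if $\theta\ge\kappa^{-1/2}$, then $\Phi_\sigma(h)\asymp\kappa\theta^{3/2}$.*

We prove the lower bounds first and then give the construction. From now on $k=n-h=\theta n$.

### 4.1 Lower bounds

We may assume that a scheme makes exactly $h$ orthonormal queries. Run it on $A=\alpha I+\gamma Y$, where $\alpha\ge0$ and $\gamma>0$ are fixed, and $Y\sim\mathcal W(n,n+m)$ is independent of the seed. Products with $A$ and with $Y$ carry the same information. In this subsection, $S$ and $W$ denote the matrices in (2.1)–(2.2) formed from $Y$. The *transcript* consists of the seed, the queries and the answers.

**Lemma 4.2** *For every scheme, after $h$ queries:*

(a) *$S\sim\mathcal W(k,k+m)$, independently of the transcript;*

(b) *if $m=1$, then $\mathbb E\|W\|_F^2=n$.*

Item (a) is [3, Lemma 3.4] in rectangular form; see also [2, Proposition 3]. We repeat its induction because (b) follows from it.

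*Proof* Let $V_j,S_j,W_j$ be the matrices when $j$ dimensions are unqueried. Initially $V_n=W_n=I$ and $S_n=Y$. Suppose that $j\ge2$ and that $S_j\sim\mathcal W(j,j+m)$ is independent of the past. Rotate the basis $V_j$ so that its first column is the next query. The rotation is determined by the past, so it changes neither the conditional law of $S_j$ nor $\|W_j\|_F$.

By (2.1), the answer reveals exactly the first column $(s,z^T)^T$ of $S_j$, and $S_{j-1}$ is the Schur complement of $s$ in $S_j$. Lemma 2.1(iii) now gives (a).

Write $W_j=(w\mid\widetilde W)$. The matrix $\widetilde W-wz^T/s$ satisfies the first two relations in (2.2) for $V_{j-1}$ and $S_{j-1}$, so it equals $W_{j-1}$. Let $m=1$. Given the past, $z/s$ has mean zero and
$$\mathbb E\|z/s\|^2=(j-1)\,\mathbb E\big[1/\chi^2_{j+1}\big]=1.$$
Hence the conditional mean of $\|W_{j-1}\|_F^2$ is $\|\widetilde W\|_F^2+\|w\|^2=\|W_j\|_F^2$. Since $\|W_n\|_F^2=n$, (b) follows. □

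**Proposition 4.3** *Under the assumptions of Theorem 4.1,*

(a) $\ \Phi_\lambda(h)\ge c\,\kappa\theta^2$ *and* $\Phi_\sigma(h)\ge c\,\kappa\theta^{3/2}$;

(b) $\ \Phi_\lambda(h)\ge1+c\min\{1,\kappa^{1/4}\theta^{1/2}\}$.

*Proof* Let $S'$ be an independent copy of $S$, and set
$$Y'=Y+V(S'-S)V^T,\qquad A'=\alpha I+\gamma Y'.$$
The matrix $Y-VSV^T$ is determined by the transcript. By Lemma 4.2(a), $A$ and $A'$ are therefore independent and identically distributed given the transcript. They also produce the same answers. It remains to choose $\alpha,\gamma,m$ and to check the probabilities in Lemma 3.1.

(a) Take $m=1$, $\alpha=1$ and $\gamma=(\kappa-1)/(9n)$. By Lemma 2.1(i), for large $C_0$ we have $\|Y\|\le9n$, and hence $A\in\mathcal A(n,\kappa)$, with probability at least $0.99$.

Let $y$ be a unit eigenvector of $S$ for its smallest eigenvalue $\mu$, and put $x=Wy$. Each of the following events has probability at least $0.98$.

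- $\mu\le8/k$. The density of $S$ is proportional to $e^{-tr[S]/2}$, so translating the positive definite cone gives $\mathbb P[\mu>t]=e^{-kt/2}$.
- $\|x\|^2\le50/\theta$. The matrix $yy^T$ is independent of $W$ and has mean $I/k$. Thus $\mathbb E\|x\|^2=n/k$ by Lemma 4.2(b), and Markov's inequality applies.
- $y^TS'y\ge ck$. Given $y$, this variable has law $\chi^2_{k+1}$.

By (2.2), we have $V^Tx=y$, $Ax=x+\gamma\mu Vy$ and $A'x=x+\gamma VS'y$. On the three events $\gamma\mu\le1$, and therefore
$$x^TAx\le\frac{51}\theta,\qquad\|Ax\|\le\frac9{\sqrt\theta},$$
$$x^TA'x\ge\gamma\,y^TS'y\ge c\kappa\theta,\qquad\|A'x\|\ge(Vy)^TA'x\ge c\kappa\theta.$$
So, with probability at least $0.94$,
$$\lambda_{\max}(A^{-1}A')\ge c\kappa\theta^2,\qquad\|A^{-1}A'\|=\|A'A^{-1}\|\ge c\kappa\theta^{3/2}.$$
The same holds with $A$ and $A'$ exchanged. Thus $\kappa_\lambda(A^{-1}A')\ge(c\kappa\theta^2)^2$ and $\kappa_\sigma(A^{-1}A')\ge(c\kappa\theta^{3/2})^2$ with probability at least $0.88$. Lemma 3.1 gives (a).

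(b) Set
$$\rho=\sqrt n+\sqrt{n/\kappa},\qquad \nu=\left\lceil\rho^2\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^2\right\rceil,$$
and take $m=\nu-n$, $\alpha=0$, $\gamma=(\sqrt\nu-\rho)^{-2}$. Since $n\ge\kappa\ge2$, we have $1\le m\le Cn/\sqrt\kappa$. Moreover $(\sqrt\nu+\rho)/(\sqrt\nu-\rho)\le\sqrt\kappa$. By Lemma 2.1(i), $A\in\mathcal A(n,\kappa)$ with probability at least $1-2e^{-n/(2\kappa)}\ge0.99$.

Write $\kappa_\lambda(A^{-1}A')=1+\eta$. By (2.3) and $h\ge1$, one eigenvalue of $A^{-1}A'$ equals $1$. All eigenvalues of $S^{-1}S'$ thus lie in $[(1+\eta)^{-1},1+\eta]$. This gives $-\eta S\preceq S'-S\preceq\eta S$, so that $\eta\ge\|S'-S\|/\|S\|$.

Let $q=k+m$. Lemma 2.1(i) gives $\|S\|\le25q$ with probability at least $0.98$. We claim that $\|S'-S\|\ge c\sqrt{kq}$ with probability at least $0.9$.

For $k=1$ this holds because the density of $\chi^2_q$ is at most $C/\sqrt q$ when $q\ge2$. For $k\ge2$, condition on $S$ and on the entry $S'_{11}$, which is at least $cq$ with probability $0.98$. The last $k-1$ entries of $(S'-S)e_1$ are then independent normal variables of variance $S'_{11}$. A noncentral chi-square variable stochastically dominates the central one, so their sum of squares is at least $c(k-1)S'_{11}$ with probability $0.98$. This proves the claim.

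Hence $\eta\ge c\sqrt{k/q}\ge c\min\{1,\kappa^{1/4}\theta^{1/2}\}$ with probability at least $0.88$. Lemma 3.1 gives (b). □

The two exponents in (a) come from the same vector $x$, whose squared length is at most of order $1/\theta$. The eigenvalue bound is divided by this squared length, and the singular value bound only by the length.

### 4.2 Preconditioners attaining the bounds

We first treat $A\in\mathcal A(n,K)$ with $\theta\sqrt K$ small. The general case will follow by a shift.

Table 1 describes the queries. Phase 1 is a block Krylov process whose blocks grow while their depth decreases. It stops once $A^{-1}$, restricted to the unqueried subspace, is no longer dominated by a few directions. Phase 2 leaves a random $k$-dimensional part of that subspace unqueried.

**Table 1** Choice of the queries

> Set $L=10^8$ and $r=\lfloor n/(32L\sqrt K)\rfloor$.
>
> **Phase 1.** For $\ell=0,1,\ldots$
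>
> 1. Set $\beta=16^{-\ell}$, $r_\ell=2^\ell r$ and $d=\lceil3\sqrt{K\beta}\rceil$. If $K\beta<1$, go to Phase 2. Let $U$ be an orthonormal basis of the unqueried subspace, and let $B,S$ be as in (2.1) with $V=U$. These matrices stay fixed during stage $\ell$.
> 2. Choose a polynomial $\pi$ of degree less than $d$ with $|1-\lambda\pi(\lambda)|\le1/200$ on $[1/\beta,K]$, and write $F=\pi(S)$. Draw a Gaussian matrix $G$ with $Lr_\ell$ columns, and let $g$ be its first column.
> 3. Query $U\,\mathrm{span}\{g,Sg,\ldots,S^{d-1}g\}$. If $g^TFg\ge r_\ell\beta$, go to Phase 2.
> 4. Set $\mathcal G=\mathrm{range}(B^T)+\mathrm{range}(G)$. Query $U\mathcal K$, where $\mathcal K=\mathcal G+S\mathcal G+\cdots+S^{d-1}\mathcal G$.
>
> **Phase 2.** Let $\widetilde U$ be an orthonormal basis of the unqueried subspace. Draw a Gaussian matrix $Z$ with $k+1$ columns, and write $(v\mid V)=\widetilde UZ(Z^TZ)^{-1/2}$, where $v$ is one column. Query the whole orthogonal complement of $\mathrm{range}(V)$.

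The polynomial in Step 2 exists because the Chebyshev residual polynomial of degree $d$ is bounded on $[1/\beta,K]$ by $2e^{-2d/\sqrt{K\beta}}\le2e^{-6}<1/200$.

The final queried subspace has dimension $h$ and contains all earlier queries. Let $Q$ be an orthonormal basis of it with last column $v$, and let $T$ and $B$ be as in (2.1). Define
$$s=\frac1{e_h^TT^{-1}e_h},\qquad \widehat A=(Q\mid V)\begin{pmatrix}T&B\\B^T&B^TT^{-1}B+sI\end{pmatrix}(Q\mid V)^T,\qquad D=QQ^T+\frac{VV^T}{1+\sqrt{K\theta}},$$
$$M_\lambda=\widehat A^{-1},\qquad M_\sigma=\big(\widehat AD^2\widehat A\big)^{-1/2}. \tag{4.1}$$
The matrix $M_\lambda=QT^{-1}Q^T+s^{-1}WW^T$ is a limited memory preconditioner in the sense of [11]. Its scaling $e_h^TT^{-1}e_h$ is the analogue of the quantity that restricts $a$ in (3.1).

**Proposition 4.4** *There are absolute constants $c_1\in(0,1)$ and $C_0$ such that the following holds. Let $K\ge1$, $n\ge C_0K$ and $0<\theta\le c_1/\sqrt K$. For every $A\in\mathcal A(n,K)$, the procedure in Table 1 uses $h$ products, and with probability at least $2/3$*
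$$\kappa_\lambda(M_\lambda A)\le1+CK^{1/4}\theta^{1/2},\qquad\kappa_\sigma(M_\sigma A)\le C\big(1+\sqrt{K\theta}\big).$$

*Proof* See the Appendix. □

*Proof of Theorem 4.1* Put $\xi=\theta\sqrt\kappa$, so that the right-hand side of (a) is $\xi^2+\sqrt\xi$. The lower bound in (a) follows from Proposition 4.3(a) when $\xi$ exceeds a large constant, and from Proposition 4.3(b) otherwise. The lower bound in (b) is part of Proposition 4.3(a).

For the upper bounds, if $\xi\le c_1$ we use Proposition 4.4 with $K=\kappa$. If $\theta\ge c_1$ we use $M=I$. In the remaining case $K=(c_1/\theta)^2$ lies in $(1,\kappa)$. We then apply Proposition 4.4 to
$$\widetilde A=I+\frac{K-1}{\kappa-1}(A-I)\in\mathcal A(n,K),$$
for which each product costs one product with $A$. The matrix $\widetilde A^{-1}A$ is symmetric, with spectrum in $[1,\kappa/K]$. By (2.4),
$$\kappa_\lambda(M_\lambda A)\le C\frac\kappa K\le C\kappa\theta^2,\qquad\kappa_\sigma(M_\sigma A)\le C\frac\kappa K\big(1+\sqrt{K\theta}\big)\le C\kappa\theta^{3/2}.$$
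Finally, $\theta\ge\kappa^{-1/2}$ implies $1\le\sqrt{\kappa\theta}\le\kappa\theta^{3/2}$, so (c) follows from (b). □

*Remark 4.5* For $\theta$ equal to a small multiple of $\kappa^{-1/2}$, one can guarantee $\kappa_\lambda(MA)\le2$. CG then converges at a rate independent of $\kappa$ for every right-hand side. With the same budget, no scheme guarantees less than $c\kappa^{1/4}$ for $\kappa_\sigma$. A worst-case analysis that bounds the extreme eigenvalues by the extreme singular values must therefore lose a factor of order $\kappa^{1/4}$ at this budget.

## 5 Some additional results: the first improvement

The constants in Theorem 4.1 hide the point at which the trivial guarantee is first beaten. We now locate it.

Call a scheme *single-sequence* if its queries are $b,Ab,\ldots,A^{h-1}b$, where $b\ne0$ is fixed or depends only on the seed. Its output remains an arbitrary function of the transcript. This covers every positive definite member of (3.1) started from such a vector, with $a$ and $\delta$ chosen by any rule based on the Lanczos data.

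**Theorem 5.1** *Let $\kappa\ge2$ and $n\ge4$.*

(a) *If $h<\lfloor n/2\rfloor$, then $\Phi_\lambda(h)=\Phi_\sigma(h)=\kappa$.*

(b) *If $0<\eta<1/2$, $n\ge100/\eta^2$ and $(1/2+\eta)n\le h\le n-1$, then $\Phi_\lambda(h)\le\Phi_\sigma(h)\le(1-c\eta^4)\kappa$.*

(c) *If $h\le n-3$, no single-sequence scheme guarantees a value smaller than $\kappa$, for either $\kappa_\lambda$ or $\kappa_\sigma$.*

*Proof* See the Appendix. □

By (c), neither a choice of parameters nor a new formula can give the Lanczos data of [9] a nontrivial worst-case guarantee before step $n-2$. By Theorem 4.1, other queries give a bounded $\kappa_\lambda$ while of order $n/\sqrt\kappa$ dimensions are still unqueried, provided that $n\ge C_0\kappa$.

## 6 Conclusions

For $\kappa\ge2$ and $n\ge C_0\kappa$, we have determined up to constants the best worst-case eigenvalue ratio obtainable from $h$ products, for every $1\le h<n$. We have done the same for the singular value ratio when $h\le n-n/\sqrt\kappa$. The two ratios follow different powers of the unqueried fraction $\theta$.

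For $\theta<\kappa^{-1/2}$ our singular value bounds do not match in general. A bounded ratio requires $\theta=O(\kappa^{-2/3})$ and is achieved for $\theta=O(\kappa^{-1})$. The exact threshold remains open.

The results count products in exact arithmetic. The preconditioners (4.1) are dense and their constants are large, so their role is to show that the lower bounds are sharp. The results do not conflict with the good performance reported in [9] for small $h$. They show that any guaranteed reduction of the condition number in that regime needs assumptions on $A$ beyond bounds on its spectrum.

## Appendix

The first lemma is a form of the range finder estimate in [12, Sect. 10].

**Lemma A.1** *Let $F\succeq0$ be fixed, and let $G$ be Gaussian with $1000p$ columns. With probability at least $1-4e^{-p}$, every unit vector $x$ with $G^TFx=0$ satisfies $\|Fx\|\le6\|F\|_F/\sqrt p$.*

*Proof* In an eigenbasis write $F=F_1\oplus F_2$, where $F_1$ contains the $p$ largest eigenvalues, or all of them if there are fewer. Partition $x$ and the rows of $G$ accordingly. Then $\|F_2\|\le\|F\|_F/\sqrt p$. By Lemma 2.1(ii), with the stated probability,
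$$G_1G_1^T\succeq700p\,I,\qquad\|F_2G_2\|\le\big(1+4\sqrt{1000}\big)\|F\|_F\le128\|F\|_F.$$
From $G_1^TF_1x_1=-G_2^TF_2x_2$ we get $\|F_1x_1\|\le5\|F\|_F/\sqrt p$. Adding $\|F_2x_2\|$ proves the claim. □

**Lemma A.2** *Let $A\in\mathcal A(n,K)$ and $n\ge C_0K$. Phase 1 uses at most $n/2$ products. With probability at least $0.9$, the number $\tau=tr[\widetilde U^TA^{-1}\widetilde U]$ satisfies*
$$\|A^{-1}\widetilde U\|\le\frac{4\tau}r,\qquad\|A^{-1}\widetilde U\|_F^2\le\frac{C\tau^2}r. \tag{A.1}$$

*Proof* For large $C_0$ we have $r\ge300\sqrt K$.

*Number of products.* We show that, at the start of stage $\ell$,
$$rk[B]\le Lr_\ell. \tag{A.2}$$
For $\ell=0$ the matrix $B$ is empty. Suppose that (A.2) holds and Step 4 is executed. The space $\mathcal K$ contains the Krylov space of Step 3. So the next unqueried basis is $UX$, where $X$ is an orthonormal basis of $\mathcal K^\perp$.

Since $\mathrm{range}(B^T)\subseteq\mathcal K$, we have $(UX)^TAQ=X^TB^T=0$. By (2.1), it follows also that $(UX)^TAUy=X^TSy$. As $y$ varies in $\mathcal K$, these vectors lie in $X^TS^d\mathcal G$, which has dimension at most $2Lr_\ell=Lr_{\ell+1}$. This proves (A.2).

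In each executed stage $K\beta\ge1$, so $d\le4^{1-\ell}\sqrt K$. The total number of products is at most
$$\sum_{\ell\ge0}2L\,2^\ell r\cdot4^{1-\ell}\sqrt K=16Lr\sqrt K\le n/2.$$

*The good events.* We shall maintain, at the start of stage $\ell$, the bound
$$\|A^{-1}U\|\le\beta=16^{-\ell}. \tag{A.3}$$
It holds for $\ell=0$. It implies $K\beta\ge1$, so the exit in Step 1 is not taken. By (2.2), it also places the spectrum of $S$ in $[1/\beta,K]$. Hence $E=I-SF$ satisfies $\|E\|\le1/200$, and $0\prec F\preceq1.005\,S^{-1}$.

Condition on the earlier stages. The variance of $g^TFg$ is $2\|F\|_F^2\le3\beta\,tr[F]$. By Chebyshev's inequality,
$$|g^TFg-tr[F]|\le\tfrac14\big(tr[F]+r_\ell\beta\big) \tag{A.4}$$
fails with probability at most $12/r_\ell$. We also require the event of Lemma A.1, with $p=10^5r_\ell$. Both events are defined without conditioning on the outcome of Step 3. The probability that one of them fails at some stage is at most
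$$\sum_{\ell\ge0}\big(12/r_\ell+4e^{-r_\ell}\big)<0.1.$$
Assume from now on that none fails.

*If Step 4 is executed.* Here $g^TFg<r_\ell\beta$. By (A.4), $tr[F]\le\frac53r_\ell\beta$, and so $\|F\|_F^2\le2r_\ell\beta^2$. Let $x\perp\mathcal K$ be a unit vector. Since $F\mathcal G\subseteq\mathcal K$,
$$G^TFx=0,\qquad BFx=0.$$
The first relation and Lemma A.1 give $\|Fx\|\le\beta/32$. The second gives $WFx=UFx$. From $A^{-1}U=WS^{-1}$ and $S^{-1}=F+S^{-1}E$ we obtain
$$A^{-1}Ux=UFx+A^{-1}UEx.$$
Therefore $\|A^{-1}Ux\|\le\beta/32+\beta/200\le\beta/16$, which is (A.3) for the next stage.

*If Step 3 ends the phase.* This must eventually happen, since (A.3) forces $K\beta\ge1$. Here (A.4) gives $tr[F]\ge\frac35r_\ell\beta$, so $tr[S^{-1}]\ge r_\ell\beta/2$. Step 3 removes at most $d\le r/4$ dimensions from the range of $U$. Each lowers the trace by at most $\beta$, whence
$$\tau\ge\tfrac12tr[S^{-1}]\ge\tfrac14r_\ell\beta.$$
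Thus $\|A^{-1}\widetilde U\|\le\beta\le4\tau/r$.

Moreover, $Q^TA^{-1}U=-T^{-1}BS^{-1}$ has rank at most $Lr_\ell$ by (A.2), and norm at most $\beta$ by (A.3). Hence
$$\|A^{-1}\widetilde U\|_F^2\le\|S^{-1}\|_F^2+\|Q^TA^{-1}U\|_F^2\le2\beta\tau+Lr_\ell\beta^2\le(2+4L)\beta\tau\le\frac{C\tau^2}r.\qquad\square$$

*Proof of Proposition 4.4* Condition on an outcome of Phase 1 satisfying (A.1), and let $N\ge n/2$ be the number of columns of $\widetilde U$. Since $r\asymp n/\sqrt K$, we have $k/r\le C\theta\sqrt K\le Cc_1$. For small $c_1$, it follows that $k+1\le r\le N$, so Phase 2 is well defined.

Apply Lemma 2.1(ii) with $u=5k$ to $P=\widetilde U^TA^{-1}\widetilde U$, to $P=I$ and to $P=\widetilde U^TA^{-2}\widetilde U$. With probability at least $1-6e^{-5}>0.95$,
$$\|Z^T\widetilde U^TA^{-1}\widetilde UZ-\tau I\|\le C\tau\sqrt{\frac kr},\qquad\|Z^TZ-NI\|\le CN\sqrt{\frac kr},\qquad\|A^{-1}\widetilde UZ\|\le\frac{C\tau}{\sqrt r}.$$
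The overall probability of these events and (A.1) exceeds $2/3$.

Put $V_+=(v\mid V)$. For small $c_1$, the eigenvalues of $V_+^TA^{-1}V_+$ lie in the interval
$$J=\frac\tau N\,[1-\varepsilon,\,1+\varepsilon],\qquad\varepsilon=CK^{1/4}\theta^{1/2}\le\frac13,$$
and $\|A^{-1}V\|\le C\tau/\sqrt{rN}$.

Let $S$ be the final Schur complement. The matrix $S^{-1}=V^TA^{-1}V$ is a principal submatrix of $V_+^TA^{-1}V_+$, so its eigenvalues lie in $J$. The number $s$ is the last pivot of $T$. The first $h-1$ columns of $Q$ span the orthogonal complement of the range of $V_+$, so by (2.1)–(2.2) this pivot is the $(1,1)$ entry of $(V_+^TA^{-1}V_+)^{-1}$. Hence $1/s\in J$ as well. Consequently,
$$\|S-sI\|\le3\varepsilon s,\qquad \tfrac12I\preceq S/s\preceq2I,\qquad s\|A^{-1}V\|\le C\sqrt{N/r}\le CK^{1/4}.$$

By (2.3), in the basis $(Q\mid V)$,
$$A^{-1}\widehat A=\begin{pmatrix}I&H\\0&sS^{-1}\end{pmatrix},\qquad\|H\|\le3\varepsilon s\|A^{-1}V\|\le C\sqrt{K\theta}.$$
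All eigenvalues of this matrix lie in $sJ$. Thus $\kappa_\lambda(M_\lambda A)\le(1+\varepsilon)/(1-\varepsilon)\le1+3\varepsilon$.

Finally, let $\omega=1+\sqrt{K\theta}$. The matrix $(M_\sigma A)^{-1}$ has the same singular values as $A^{-1}\widehat AD$, and
$$A^{-1}\widehat AD=\begin{pmatrix}I&H/\omega\\0&sS^{-1}/\omega\end{pmatrix},\qquad(A^{-1}\widehat AD)^{-1}=\begin{pmatrix}I&-HS/s\\0&\omega S/s\end{pmatrix}.$$
Their norms are at most $C$ and $C\omega$, respectively. □

Items (a) and (c) of Theorem 5.1 use the following invariance property, which is standard in query lower bounds; see, e.g., [4].

**Lemma A.3** *Let $A$ be independent of the seed, with a law invariant under orthogonal similarity. Let $\mathcal L$ be the span of the queries and the answers. Given the transcript, the law of $A$ is invariant under similarity by the orthogonal matrices fixing $\mathcal L$ pointwise.*

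*Proof* We use induction on the number of queries. Condition on the past. Let $\Gamma$ be the group of orthogonal matrices fixing the earlier queries and answers and the next query $v$. We may replace $A$ by $OAO^T$, where $O$ is independent and Haar distributed in $\Gamma$.

Given $A$ and the answer $w=OAv$, the matrix $O$ is uniform on a coset $\Gamma_wO_0$, where $\Gamma_w$ is the stabilizer of $w$ in $\Gamma$. The conditional law of $OAO^T$ is thus invariant under $\Gamma_w$. Averaging over $A$, with $w$ fixed, preserves this invariance. □

*Proof of Theorem 5.1* (a) Let $A=I+(\kappa-1)\Pi$, where $\Pi$ is a uniformly random orthogonal projector of rank $\lfloor n/2\rfloor$. Since $A^2=(\kappa+1)A-\kappa I$, the space $\mathcal L$ is invariant under $A$, and the transcript determines $A$ on it.

The space $\mathcal L$ meets each eigenspace in dimension at most $h<\lfloor n/2\rfloor$. Hence both eigenvalues occur on $\mathcal L^\perp$. By Lemma A.3, given the transcript, the restriction of $A$ to $\mathcal L^\perp$ can be represented as $O\,\mathrm{diag}(1,\kappa,\ldots)\,O^T$, with $O$ Haar distributed and the diagonal factor fixed.

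Define $A'$ by exchanging the first two diagonal entries. It has the same conditional law as $A$ and gives the same answers. Moreover $\kappa_\lambda(A^{-1}A')=\kappa^2$. Lemma 3.1 yields $\Phi_\lambda(h)\ge\kappa$.

(b) Let $V$ be an orthonormal basis of the range of an $n\times k$ Gaussian matrix, and query its orthogonal complement. Put $X=(A-I)/(\kappa-1)$, so that $0\preceq X\preceq I$. There is an orthogonal projector $\Pi$ of rank at least $n/2$, independent of $V$, with $X\succeq\Pi/2$ or $I-X\succeq\Pi/2$.

We have $k\le(1/2-\eta)n$. By Lemma 2.1(i) with $u=\eta\sqrt n/5$, with probability at least $1-2e^{-2}>2/3$,
$$\sigma_{\min}(\Pi V)\ge\frac{\sqrt{n/2}-\sqrt k-u}{\sqrt n+\sqrt k+u}\ge\frac\eta4.$$
With $\mu=\eta^2/32$, the spectrum of $V^TXV$ then lies in $[\mu,1]$ or in $[0,1-\mu]$.

The matrix $\widehat X=X-V(V^TXV-\frac12I)V^T$ can be computed from the answers. For unit vectors $x$, the values $x^T(X-\widehat X)x$ lie in a fixed subinterval of $[-\frac12,\frac12]$ of length $1-\mu$. In particular $-\frac12I\preceq\widehat X\preceq\frac32I$. Set $\varepsilon=\mu/36$ and $M=(I+\varepsilon\widehat X)^{-1/2}$. Then
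$$\kappa_\sigma(MA)^2=\max_{\|x\|=\|y\|=1}\ \frac{\|Ax\|^2}{\|Ay\|^2}\cdot\frac{1+\varepsilon y^T\widehat Xy}{1+\varepsilon x^T\widehat Xx}.$$
The first factor is always at most $\kappa^2$, and the second is at most $1+3\varepsilon$.

If $x^TXx-y^TXy\ge1-\mu/2$, then $x^T\widehat Xx-y^T\widehat Xy\ge\mu/2$. In this case the second factor is at most $1-\varepsilon\mu/4=1-\mu^2/144$.

Otherwise $x^TXx\le1-\mu/4$ or $y^TXy\ge\mu/4$. We have
$$\|Ax\|^2\le1+(\kappa^2-1)x^TXx,\qquad\|Ay\|\ge1+(\kappa-1)y^TXy.$$
Since $\kappa\ge2$, the first factor is now at most $(1-\mu/6)\kappa^2$, and the product is at most $(1-\mu/12)\kappa^2$.

In both cases $\kappa_\sigma(MA)^2\le(1-\mu^2/144)\kappa^2$, which proves (b).

(c) We may assume $h=n-3$. For small $\varepsilon>0$, let $A=O\,\mathrm{diag}(\lambda_1,\ldots,\lambda_n)\,O^T$, with $O$ Haar distributed and
$$\lambda_1=1,\qquad\lambda_2=1+\varepsilon^{n-3},\qquad\lambda_i=\kappa-(i-3)\varepsilon\quad(3\le i\le n).$$
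These eigenvalues are distinct, and almost surely all coordinates $b_i$ of $O^Tb$ are nonzero. Hence $\mathcal L=\mathrm{span}\{b,\ldots,A^{n-3}b\}$ has codimension two.

Let $\alpha_1\le\alpha_2$ be the extreme Rayleigh quotients of $A$ on the plane $\mathcal L^\perp$. Let $O_1$ fix $\mathcal L$ and rotate this plane by a right angle. By Lemma A.3, $A'=O_1AO_1^T$ has the same conditional law as $A$, and it gives the same answers. The rotation exchanges the two extremal directions, so
$$\kappa_\lambda(A^{-1}A')\ge(\alpha_2/\alpha_1)^2.$$

Let $f$ be the characteristic polynomial of $A$. Lagrange interpolation gives $\sum_i\varphi(\lambda_i)/f'(\lambda_i)=0$ for every polynomial $\varphi$ of degree at most $n-2$. Thus, for every real $z$, the vector with coordinates
$$\frac{\varepsilon^{n-3}(\lambda_i-z)}{b_i\,f'(\lambda_i)},\qquad i=1,\ldots,n,$$
in the eigenbasis belongs to $\mathcal L^\perp$.

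As $\varepsilon\to0$, each quotient $f'(\lambda_i)/\varepsilon^{n-3}$ has a finite nonzero limit. For $z=\kappa$ the vector therefore tends to a nonzero vector supported on the first two coordinates. For $z=1$ it tends to a nonzero vector supported on the remaining ones. Hence $\alpha_1\to1$ and $\alpha_2\to\kappa$ almost surely.

For any $t_0<\kappa$ and small enough $\varepsilon$, Lemma 3.1 now shows that the guarantee of the scheme for $\kappa_\lambda$ is at least $t_0$. Since $\kappa_\lambda\le\kappa_\sigma$, this proves (c). □
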